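# Exact Privacy Bounds for Shuffled Mechanisms via Ternary Randomized Response

Claude

*Autonomous unpublished manuscript*

## Abstract

Shuffling $n$ reports of an $\epsilon_0$-differentially private local randomizer amplifies their privacy. Wang, Su, Ye, Shokri and Su gave a near-optimal closed-form trade-off function for this model. We determine the optimal one on a wide range of parameters. If $\epsilon_0\ge\log 2+\eta$ and $C\sqrt{e^{\epsilon_0}/n}\le\epsilon\le c$, where $c$ and $C$ depend only on $\eta>0$, then the largest $\delta(\epsilon)$ over all randomizers and neighboring datasets is attained by ternary randomized response. This is an equality at finite $n$, with no error term. For large $n$ it also holds at all but countably many fixed $\epsilon<\log(\sqrt{e^{\epsilon_0}+2}-1)$. For every fixed $\epsilon_0$, we further determine the optimal $\delta(\epsilon)$ within a constant factor, from $\epsilon=n^{-1/2}$ through the large-deviation range. It is smaller than the bound of Wang et al. by a factor exponential in $n\epsilon^2$. The proofs use an exchange inequality that bounds the privacy loss on an arbitrary dataset and is lossless for the extremal pair.

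## 1 Introduction

Differential privacy (DP, [6]) limits what the output of an algorithm reveals about one record. In shuffling models [4, 7], each of $n$ users applies an $\epsilon_0$-DP local randomizer, and the reports are released in random order. A basic question is how much privacy can be guaranteed when only $n$ and $\epsilon_0$ are known.

The standard analyses extract a component common to all users' output distributions. This is the idea of the privacy blanket [2] and of the clone reductions [8, 9]. Wang et al. [17] analyzed the reduction of [9] in the framework of $f$-DP [5]. Their Theorem 4.2 gives a closed-form trade-off function, which their numerical results show to be close to a lower bound. Two obstacles separate such bounds from an exact answer.

- **The reductions lose information.** The pair of distributions used in [9, 17] comes from an auxiliary randomizer that is not $\epsilon_0$-DP. Su, Cheng and Wang [14] proved that the blanket is the best decomposition of this kind. It still tells the adversary which users drew from the common component.
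- **The other users may hold different records.** The usual lower bounds [9, 14] give them all the same record. Takagi and Liew [15] compared these bounds with the blanket for $n^{-1/2}\ll\epsilon=O(\sqrt{\log n/n})$, and showed that the leading constants agree for $k$-ary randomized response with $k\ge3$. Shvets [12] analyzed mixed datasets for binary-input randomizers at the scale $\epsilon\asymp n^{-1/2}$. These asymptotic results concern a fixed randomizer and do not identify the worst case at finite $n$.

**Our contributions.** We first prove an inequality for arbitrary datasets that uses the noise of all reports, including those outside the common component (Lemma 3.1). We then maximize its right-hand side exactly. This shows that ternary randomized response, a known source of lower bounds [9], is the worst randomizer on the ranges stated in the abstract (Theorems 4.1 and 4.2). On these ranges our bound strictly improves that of [17] and cannot be improved further.

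For all $\epsilon_0$, including $\epsilon_0\le\log2$, we give an explicit bound with the optimal exponential rate, and we identify the polynomial prefactor (Theorem 4.3). Finally, we show that the exact result cannot hold for all parameters (Proposition 5.1).

## 2 Preliminaries on differential privacy

Two datasets of size $n\ge2$ are neighboring if they differ in one record. Throughout, $0\le\epsilon<\epsilon_0$ and
$$L=e^{\epsilon_0},\qquad \gamma=e^\epsilon,\qquad g=\gamma-1,\qquad m=n-1 .$$
The hockey-stick divergence and the trade-off function are
$$H_\gamma(P\|Q)=\sup_{0\le\phi\le1}\{\mathbb E_P\phi-\gamma\,\mathbb E_Q\phi\},\qquad T(P,Q)(\alpha)=\inf_{0\le\phi\le1}\{1-\mathbb E_Q\phi:\mathbb E_P\phi\le\alpha\}.$$
A mechanism is $(\epsilon,\delta)$-DP if $H_\gamma\le\delta$ for its outputs on all neighboring datasets, and $f$-DP if $T\ge f$ for them. The first property implies $T(\alpha)\ge1-\delta-\gamma\alpha$.

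As in [17], a *shuffled mechanism* $\mathcal M$ applies one $\epsilon_0$-DP local randomizer independently to every record and permutes the reports uniformly. The input and output spaces are arbitrary. The best guarantee valid for all shuffled mechanisms is
$$\delta^\star(\epsilon)=\sup_{\mathcal M,\mathcal D_0,\mathcal D_1}H_\gamma\big(\mathcal M(\mathcal D_0)\,\|\,\mathcal M(\mathcal D_1)\big),$$
where $\mathcal D_0$ and $\mathcal D_1$ are neighboring. We write $c,C$ for positive constants that may change between occurrences, and $\asymp$ for equality up to constant factors.

## 3 An exchange inequality for shuffled mixtures

Let $P$ and $Q$ be the two possible report distributions of the user whose record changes. Let $R_1,\dots,R_m$ be those of the other users. By a standard reduction (Lemma A.1), we may assume that each pair of likelihood ratios $(P/R_j,Q/R_j)$ takes one of seven values, which we call types:

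| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $u_k$ | $L$ | $1$ | $1/L$ | $1$ | $1/L$ | $1$ | $L$ |
| $v_k$ | $1$ | $L$ | $1/L$ | $1/L$ | $1$ | $1$ | $L$ |

Put $w_k=u_k-\gamma v_k$. Only $w_1$ and $w_4$ are positive, and every $w_k$ lies in $[w_2,w_1]$. Under $R_j$, the law of the type belongs to the polytope $\mathcal P$ of probability vectors $p$ satisfying
$$\sum_kp(k)u_k=\sum_kp(k)v_k=1 .$$
Conversely, each $p\in\mathcal P$ arises from the $\epsilon_0$-DP randomizer with $R=p$, $P=up$ and $Q=vp$, where products are coordinatewise. With $e_k$ the point mass at $k$, define
$$\tau=\frac{e_1+e_2+Le_3}{L+2},\qquad b=\frac{e_2+Le_4}{L+1},\qquad b'=\frac{e_1+Le_5}{L+1}.$$
The law $\tau$ describes ternary randomized response on three distinct inputs. The laws $b$ and $b'$ describe binary randomized response.

Given $p_1,\dots,p_m\in\mathcal P$, consider the following experiment.

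1. Independently for each $j\in[m]$, draw $k_j\sim p_j$ and *mark* user $j$ with probability $u_{k_j}/L$. Let $S$ be the set of marked users.
2. Choose $J$ uniformly from $S$, or from $[m]$ if $S$ is empty.
3. Draw a fresh type $k_0\sim up_J$.

Each user is marked with probability $1/L$. Write $W_j=w_{k_j}$, and set
$$\Psi(p_1,\dots,p_m)=\mathbb E\frac{(W_0+W_1+\dots+W_m)_+}{L(|S|+1)}+\Big(1-\frac1L\Big)^m\frac1m\sum_{j=1}^mp_j(4),$$
$$\overline\Psi(p_1,\dots,p_m)=\mathbb E\frac{(L-\gamma+W_1+\dots+W_m)_+}{L(|S|+1)} .$$

**Lemma 3.1 (Exchange inequality).** *For every shuffled mechanism and all neighboring datasets, there are $p_1,\dots,p_m\in\mathcal P$ such that*
$$H_\gamma\big(\mathcal M(\mathcal D_0)\|\mathcal M(\mathcal D_1)\big)\le\min\{\Psi(p_1,\dots,p_m),\ \overline\Psi(p_1,\dots,p_m)\}.$$
*Moreover, $\Psi(\tau,\dots,\tau)$ equals this divergence for ternary randomized response on $\mathcal D_0=(1,3,\dots,3)$ and $\mathcal D_1=(2,3,\dots,3)$.*

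The marks come from the usual decomposition $R_j=P/L+(R_j-P/L)$, as in [2, 8]. The additional step is to move terms between different marked sets before taking a positive part. Since the output is unordered, a marked user can exchange roles with the changing user. This is why unmarked users also contribute to the sum.

## 4 Privacy analysis of shuffled mechanisms

### 4.1 Theoretical privacy guarantee

Ternary randomized response reports its input with probability $L/(L+2)$ and each other letter with probability $1/(L+2)$. Let $(A_1,A_2,A_3)$ be multinomial with $n$ trials and probabilities $(1,1,L)/(L+2)$, and put
$$\Lambda_0=\frac{LA_1+A_2+A_3/L}{n},\qquad\Lambda_1=\frac{A_1+LA_2+A_3/L}{n}.$$
By Lemma A.2, the ternary pair in Lemma 3.1 has
$$\delta_{\rm RR}(\epsilon)=\mathbb E(\Lambda_0-\gamma\Lambda_1)_+ .$$
Its trade-off function $f_{\rm RR}$ is symmetric and piecewise linear, with knots
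$$\alpha(s)=\mathbb E[\Lambda_1\mathbf 1\{\Lambda_0>s\Lambda_1\}],\qquad f_{\rm RR}(\alpha(s))=\mathbb E[\Lambda_0\mathbf 1\{\Lambda_0\le s\Lambda_1\}],\qquad s\ge0 .$$

**Theorem 4.1.** *For every $\eta>0$ there is $c>0$ such that, whenever $\epsilon_0\ge\log2+\eta$ and $e^{-cn/L}\le\alpha\le c$,*
$$\min_{\mathcal M,\mathcal D_0,\mathcal D_1}T\big(\mathcal M(\mathcal D_0),\mathcal M(\mathcal D_1)\big)(\alpha)=f_{\rm RR}(\alpha).$$

We derive this from its $(\epsilon,\delta)$ form. Let $M_p(\theta)=\sum_kp(k)e^{\theta w_k}$. For $\epsilon>0$, let $\theta_\tau>0$ be the unique minimizer of $M_\tau$.

**Theorem 4.2.** *The equality $\delta^\star(\epsilon)=\delta_{\rm RR}(\epsilon)$ holds in each of the following cases.*

*(a) $\epsilon_0\ge\log2+\eta$ and $C\sqrt{L/n}\le\epsilon\le c$, where $c,C$ depend only on $\eta>0$.*

*(b) $0<\epsilon<\log(\sqrt{L+2}-1)$, the number $r=\frac{\gamma(L+1)-1}{L+1-\gamma}$ is irrational, and $n\ge n_0(\epsilon_0,\epsilon)$.*

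*In (b), the upper bound on $\epsilon$ may be replaced by the weaker condition*
$$M_\tau(\theta_\tau)>\max\{M_b(\theta_\tau),M_{b'}(\theta_\tau)\}.\tag{1}$$

**Remark.** Part (a) is uniform in $\epsilon_0$, which may be as large as $\log n-O(1)$. For each $\epsilon_0$, the irrationality condition in (b) excludes only countably many $\epsilon$. At $\epsilon_0=4.444$, the value used in [17], the explicit range in (b) extends to $\epsilon\approx2.12$.

The next result covers every $\epsilon_0$. Define
$$M=\max\{M_\tau,M_b,M_{b'}\},\qquad\rho(\epsilon)=\min_{\theta\ge0}M(\theta).$$

**Theorem 4.3.** *(a) For all $n\ge2$, $0\le\epsilon<\epsilon_0$ and $\theta>0$,*
$$\delta^\star(\epsilon)\le\frac{e^{\theta(\gamma+1)(L-1)-1}}{n\theta}\,M(\theta)^n .$$
*(b) Fix $0<\epsilon_1<\epsilon_0$. For all large $n$, uniformly in $n^{-1/2}\le\epsilon\le\epsilon_1$,*
$$\delta^\star(\epsilon)\asymp\frac{\rho(\epsilon)^n}{n^{3/2}\epsilon^2},$$
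*with constants depending only on $\epsilon_0$ and $\epsilon_1$.*

The same prefactor appears in the moderate-deviation expansions of [15]. Here the upper and lower bounds have the same rate $\rho$, also at constant $\epsilon$.

### 4.2 Comparisons

In the pair analyzed in [17], the changing user reports from $(L,1,0)/(L+1)$ or $(1,L,0)/(L+1)$. Every other user reports from $(1,1,L-1)/(L+1)$. Let $\delta_{\rm clone}(\epsilon)$ be its hockey-stick divergence. The trade-off function in [17, Theorem 4.2] is a lower bound for that of this pair [17, Proposition 6.4], so the $\delta$ it certifies is at least $\delta_{\rm clone}$.

**Proposition 4.4.** *For all $n\ge2$ and $0\le\epsilon<\epsilon_0$, we have $\delta_{\rm RR}(\epsilon)<\delta_{\rm clone}(\epsilon)$. In the setting of Theorem 4.3(b),*
$$\delta^\star(\epsilon)\le Ce^{-cn\epsilon^2}\,\delta_{\rm clone}(\epsilon).$$

An erratum to [9] restricts the reduction used in [17] to a subclass of randomizers. Our comparison takes the bound of [17] as stated, and our proofs do not use that reduction.

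## 5 Optimality of the parameter ranges

A lower limit on $\epsilon$ and an upper limit on $\epsilon$ are both needed in Theorem 4.2. The threshold $\log2$ cannot be lowered.

**Proposition 5.1.** *(a) For all $n\ge2$ and $\epsilon_0>0$, we have $\delta^\star(0)>\delta_{\rm RR}(0)$.*

*(b) Fix $0<\epsilon<\epsilon_0$. If the reverse strict inequality holds in (1), then $\delta^\star(\epsilon)/\delta_{\rm RR}(\epsilon)\to\infty$ as $n\to\infty$. This happens when $\epsilon_0<\log2$ and $\epsilon$ is small, and for any $\epsilon_0$ when $\epsilon$ is close to $\epsilon_0$.*

For fixed parameters, condition (1) therefore decides whether the ternary pair is eventually the exact worst case, except when $r$ is rational or the two sides are equal.

## 6 Discussion

On the ranges of Theorems 4.1 and 4.2, the optimal guarantee for shuffling is a single trinomial sum. We have not computed the constants $c$, $C$ and $n_0$, so we do not claim equality at a particular size such as $n=10^4$. Theorem 4.3(a) is explicit at every size. Finding usable constants, and finding the exact worst case for $\epsilon_0\le\log2$, are natural next questions.

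## References

[1] R. R. Bahadur and R. Ranga Rao. On deviations of the sample mean. *Ann. Math. Statist.*, 1960.

[2] B. Balle, J. Bell, A. Gascón and K. Nissim. The privacy blanket of the shuffle model. *CRYPTO*, 2019.

[3] L. Breiman. *Probability*. Addison-Wesley, 1968.

[4] A. Cheu, A. Smith, J. Ullman, D. Zeber and M. Zhilyaev. Distributed differential privacy via shuffling. *EUROCRYPT*, 2019.

[5] J. Dong, A. Roth and W. J. Su. Gaussian differential privacy. *J. R. Stat. Soc. B*, 2022.

[6] C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

[7] Ú. Erlingsson, V. Feldman, I. Mironov, A. Raghunathan, K. Talwar and A. Thakurta. Amplification by shuffling: from local to central differential privacy via anonymity. *SODA*, 2019.

[8] V. Feldman, A. McMillan and K. Talwar. Hiding among the clones. *FOCS*, 2021.

[9] V. Feldman, A. McMillan and K. Talwar. Stronger privacy amplification by shuffling for Rényi and approximate differential privacy. *SODA*, 2023. Errata in arXiv:2208.04591.

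[10] A. M. Girgis, D. Data, S. Diggavi, A. T. Suresh and P. Kairouz. On the Rényi differential privacy of the shuffle model. *CCS*, 2021.

[11] P. Kairouz, S. Oh and P. Viswanath. Extremal mechanisms for local differential privacy. *NeurIPS*, 2014.

[12] A. Shvets. Fixed-composition shuffle asymptotics in the full-support Gaussian regime. arXiv:2602.09029.

[13] C. Stone. A local limit theorem for nonlattice multi-dimensional distribution functions. *Ann. Math. Statist.*, 1965.

[14] P. Su, H. Cheng and P. Wang. Decomposition-based optimal bounds for privacy amplification via shuffling. arXiv:2504.07414.

[15] S. Takagi and S. P. Liew. Analysis of shuffling beyond pure local differential privacy. arXiv:2601.19154.

[16] J. D. Vaaler. Some extremal functions in Fourier analysis. *Bull. Amer. Math. Soc.*, 1985.

[17] C. Wang, B. Su, J. Ye, R. Shokri and W. J. Su. Unified enhancement of privacy bounds for mixture mechanisms via $f$-differential privacy. *NeurIPS*, 2023.

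[18] M. Ye and A. Barg. Optimal schemes for discrete distribution estimation under locally differential privacy. *IEEE Trans. Inf. Theory*, 2018.

## A Essential tools

We use the Chernoff and Bernstein inequalities and two further classical facts.

- **Berry–Esseen.** If a sum of independent variables, each bounded by $K$ in absolute value, has variance $V$, then its distribution function is uniformly within $O(K/\sqrt V)$ of the Gaussian one with the same mean and variance.
- **Beurling–Selberg** [16]. The indicator of a bounded interval lies between two continuous integrable functions whose Fourier transforms have compact support and whose integrals are arbitrarily close.

The next two lemmas are known. See [11, 18] and [9, Lemma 3.3] for the first, and [2, 10, 14] for the second.

**Lemma A.1.** *On finitely many inputs, an $\epsilon_0$-DP randomizer is a post-processing of one with a finite alphabet, positive probabilities, and all likelihood ratios in $\{1/L,1,L\}$.*

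*Proof.* Let $f_1,\dots,f_N$ be the output densities and $f=\min_if_i$. Where $f(z)>0$, the vector $(f_i(z)/f(z))_i\in[1,L]^N$ is the mean of a product law $\pi_z$ on $\{1,L\}^N$. On input $i$, give $(z,s)$ the density $s_if(z)\pi_z(s)$. The marginal of $z$ is $f_i$, and the law of $z$ given $s$ does not depend on $i$. Report $s$, discarding null letters. ∎

**Lemma A.2.** *Suppose all other users report from $R$, and $P,Q\ll R$. With respect to $R^{\otimes n}$, the shuffled outputs have densities $\frac1n\sum_i\frac PR(Y_i)$ and $\frac1n\sum_i\frac QR(Y_i)$. Their hockey-stick divergence is therefore*
$$\frac1n\,\mathbb E\Big(\sum_{i=1}^n\frac{P-\gamma Q}{R}(Y_i)\Big)_+,\qquad Y_i\overset{\rm iid}\sim R.$$

*Proof.* Average over the position of the changing user. ∎

**Lemma A.3.** *The vertices of $\mathcal P$ are $\tau$, $b$, $b'$ and*
$$e_6,\qquad \zeta=\frac{Le_3+e_7}{L+1},\qquad\zeta'=\frac{Le_4+Le_5+e_7}{2L+1}.$$
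*At the last three, $M_p\le\max\{M_b,M_{b'}\}$. In particular, $M_p\le M$ for all $p\in\mathcal P$.*

*Proof.* The points $(u_k,v_k)$ supporting a vertex are affinely independent, and $(1,1)$ is in the relative interior of their convex hull. The types other than 6 form opposite pairs $\{1,5\},\{2,4\},\{3,7\}$ on three lines through $(1,1)$. The support is thus $\{6\}$, an opposite pair, or a triangle with one point on each line. The only such triangles surrounding $(1,1)$ are $\{1,2,3\}$ and $\{4,5,7\}$.

Let $\varphi$ be convex and $\varphi_k=\varphi(w_k)$. Every $p\in\mathcal P$ gives $w$ the mean $-g$. Subtracting an affine function, we may assume $\varphi\ge0=\varphi(-g)$.

The laws of $w+g$ under $e_6$ and $\zeta$ are its law under $b$ scaled by $0$ and by $g/\gamma<1$. Hence both give $\varphi$ a mean of at most $\mathbb E_b\varphi$.

Convexity also gives $\varphi_7\le(g/\gamma)\varphi_2$ and $\varphi_5\le\varphi_2/(\gamma L)$, so $\varphi_5+\varphi_7\le\varphi_2$. Therefore
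$$(2L+1)\mathbb E_{\zeta'}\varphi\le L\varphi_4+\varphi_2+(L-1)\varphi_5\le(L+1)\mathbb E_b\varphi+L\,\mathbb E_{b'}\varphi .$$
Take $\varphi(w)=e^{\theta w}$. ∎

## B Technical details of Section 3

*Proof of Lemma 3.1.* Post-processing each report commutes with shuffling, so we may use the randomizer of Lemma A.1. Put
$$\sigma=P-\gamma Q,\qquad\mu=P/L,\qquad\ell_j=R_j-\mu\ge0,\qquad\xi_j=\sigma/R_j .$$
Then $\sigma=(\xi_j\mu)+(\xi_j\ell_j)$ for each $j$, where $(\xi\mu)$ is the measure $\mu$ weighted by $\xi$.

The divergence is the maximum of $\int\phi\,d(\sigma\otimes R_1\otimes\dots\otimes R_m)$ over symmetric tests $\phi$. Against such tests the order of the factors is irrelevant, so we write tensor products as commutative products. Let $\ell_A=\prod_{j\in A}\ell_j$. Expanding gives
$$\sigma R_1\cdots R_m=\sum_{S\subseteq[m]}\sigma\,\mu^{|S|}\ell_{S^c}.$$

In the term $S$, write $\sigma$ as the average of $(\xi_j\mu)+(\xi_j\ell_j)$ over $j\in S$, or over $j\in[m]$ if $S=\emptyset$. Let $\bar\xi_S$ be the corresponding average of the $\xi_j$. For $j\in S$, re-index the term $|S|^{-1}(\xi_j\ell_j)\mu^{|S|}\ell_{S^c}$ by the set $S\setminus\{j\}$. We obtain the identity
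$$\sigma R_1\cdots R_m=\sum_S\Big[(\bar\xi_S\mu)\mu^{|S|}\ell_{S^c}+\frac{\mu^{|S|+1}}{|S|+1}\sum_{j\notin S}(\xi_j\ell_j)\ell_{S^c\setminus\{j\}}\Big]+\frac1m\sum_{j=1}^m(\xi_j\ell_j)\ell_{[m]}.\tag{2}$$

Draw $Y_0\sim P$ and $Y_j\sim R_j$ independently. Mark $j\in[m]$ with probability $(\mu/R_j)(Y_j)$, and choose $J$ as in Section 3. The integral of $\phi$ against the first sum in (2) is
$$\mathbb E\Big[\phi(Y_0,\dots,Y_m)\,\frac{\xi_J(Y_0)+\sum_{j=1}^m\xi_j(Y_j)}{L(|S|+1)}\Big].\tag{3}$$
Indeed, on the event that the marked set is $S$, the law of the reports divided by $L$ is $\mu^{|S|+1}\ell_{S^c}$. The term $\xi_J(Y_0)$ produces one copy of $(\bar\xi_S\mu)\mu^{|S|}\ell_{S^c}$, and the marked users together produce $|S|$ copies. The unmarked users produce the second term in the bracket.

Let $p_j$ be the law of the type of $(P/R_j,Q/R_j)(Y_j)$. The type of $(P/R_j,Q/R_j)(Y_0)$ then has law $up_j$, so (3) is at most the first term of $\Psi$. The positive part of $(\xi_j\ell_j)$ has mass
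$$\sum_kp_j(k)(w_k)_+(1-u_k/L)\le p_j(4),$$
and $\ell_{[m]}$ has mass $(1-1/L)^m$. This proves the bound by $\Psi$.

Alternatively, absorb the last sum of (2) into (3). This replaces $\xi_J(Y_0)$ by $(\sigma/\mu)(Y_0)$ on the event $S=\emptyset$. Since $\sigma\le(L-\gamma)\mu$, both quantities are at most $L-\gamma$. This proves the bound by $\overline\Psi$.

Finally, take $n$ independent users $0,\dots,m$ of law $\tau$, of whom $N$ are marked. A marked user has type law $u\tau$. By exchangeability,
$$\Psi(\tau,\dots,\tau)=\mathbb E\Big[\frac{\mathbf 1\{0\text{ is marked}\}}{\max\{N,1\}}\Big(\sum_{j=0}^mW_j\Big)_+\Big]=\frac1n\mathbb E\Big[\mathbf 1\{N\ge1\}\Big(\sum_{j=0}^mW_j\Big)_+\Big].$$
Type 1 is always marked, so the sum is nonpositive when $N=0$. The indicator can be removed, and Lemma A.2 finishes the proof. ∎

## C Technical details for the exact bounds

### C.1 Proof of Theorem 4.2

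Put $\lambda=m/L$. Consider a sequence of parameters of one of two kinds:

- **(I)** $L\ge L_0>2$, $g\to0$ and $g^2\lambda\to\infty$.
- **(II)** $L$ and $\gamma>1$ are fixed, $r$ is irrational, (1) holds, and $n\to\infty$.

We show that eventually $(\tau,\dots,\tau)$ maximizes $\Psi$ on $\mathcal P^m$. By Lemma 3.1, this gives $\delta^\star=\delta_{\rm RR}$. Part (a) follows because counterexamples with $c=1/i$ and $C=i$, for $i=1,2,\dots$, would form a sequence of kind (I). Kind (II) gives (b) under (1), and Section C.2 verifies (1) on the explicit range.

Constants below depend only on $L_0$ in (I), and on $L,\gamma$ in (II). All statements concern sufficiently late terms of the sequence.

Let $x_k=w_k/(L-1)$ and $y_k=x_k-x_3$. These numbers are bounded, and
$$(y_1,\dots,y_7)=\Big(1-\frac gL,\ -1-\frac{g(L+1)}L,\ 0,\ \frac1L,\ -\frac\gamma L,\ -\frac gL,\ -\frac{g(L+1)}L\Big).$$
Put $t=(L-1)\theta_\tau$. For $p\in\mathcal P$, write $\Delta=p-\tau$ and define its *defect*
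$$d=d(p)=\frac{p(4)+p(5)+2p(6)+2(L+1)p(7)}L .$$
Note that $\sum\Delta_k=\sum\Delta_ku_k=\sum\Delta_kx_k=0$.

**Lemma C.1.** *We have $t\asymp g$. For all $p\in\mathcal P$,*
$$|\Delta_1|+|\Delta_2|\le d\le2/L,\qquad\Delta_3\ge-Ld,\qquad\sum_k|\Delta_ky_k|=O(d),\tag{4}$$
$$\sum_k\Delta_ke^{tx_k}\le-cg^2d.\tag{5}$$
*In particular, $d(p)=0$ only for $p=\tau$.*

*Proof.* The constraints defining $\mathcal P$ give
$$(L+1)p(1)+p(2)+p(4)+p(6)+(L+1)p(7)=1,$$
$$p(1)+(L+1)p(2)+p(5)+p(6)+(L+1)p(7)=1 .$$
Adding and subtracting, we get
$$Ld\le2,\qquad \Delta_1+\Delta_2=-\frac{Ld}{L+2},\qquad\Delta_1-\Delta_2=\frac{p(5)-p(4)}L .$$
Together with $\sum_{k\ge4}p(k)\le Ld$ and $\sum_{k\ge4}p(k)|y_k|\le\gamma d$, this proves (4).

In (II), $t\asymp g$ is immediate. Both sides of (5) are affine in $p$ and vanish at $\tau$. The left side is negative at each of the other five vertices, by (1) and Lemma A.3. This proves (5).

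In (I), reweight $\tau$ by $e^{sx_k}$ and normalize. At $s=0$ the mean of $x$ is $-g/(L-1)$. Its derivative in $s$ is the variance, which is $\asymp1/L$ on $[0,1]$. The mean vanishes at $s=t$, so $t\asymp g$. Moreover,
$$\sum_k\Delta_ky_k^2=\Delta_1+\Delta_2+\frac{p(4)+p(5)}{L^2}+O(gd)\le-\Big(\frac L{L+2}-\frac1L\Big)d+O(gd).$$
The bracket is bounded away from zero for $L\ge L_0>2$. Now (5) follows from $\sum\Delta_ke^{ty_k}=\frac{t^2}2\sum\Delta_ky_k^2+O(t^3d)$. ∎

Call user $j$ *regular* if $d(p_j)\le1/(6L)$. By (4), a regular user has $p_j(1),p_j(2)\ge1/(6L)$ and $p_j(3)\ge1/6$.

Write $X_j=x_{k_j}$, $\Sigma=\sum_{j=1}^mX_j$, $Z=\mathbb Ee^{t\Sigma}$ and $q=(1-1/L)^m$. Then
$$\Psi=\frac{L-1}L\,\mathbb E\frac{(\Sigma+X_0)_+}{|S|+1}+\frac qm\sum_jp_j(4).\tag{6}$$
For $I\subseteq[m]$ with $|I|\le2$, let $\Sigma_I=\sum_{j\in[m]\setminus I}X_j$ and $N_I=|S\setminus I|$.

Let $\widetilde{\mathbb P}$ be the law with density $e^{t\Sigma}/Z$. The users remain independent under it, and each of their probabilities changes by a bounded factor. By Chernoff's inequality,
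$$\widetilde{\mathbb E}N_I\asymp\lambda,\qquad\widetilde{\mathbb P}\big(|N_I-\widetilde{\mathbb E}N_I|>\lambda^{3/4}\big)\le2e^{-c\sqrt\lambda}.\tag{7}$$
By (4), the variance of $X_j$ under $\widetilde{\mathbb P}$ is $O(1/L)$, and it is $\asymp1/L$ for a regular user. Also,
$$\widetilde{\mathbb E}X_j=O(g\,d(p_j)).\tag{8}$$
Indeed, $\sum\tau(k)x_ke^{tx_k}=0$, so the unnormalized mean equals $\sum\Delta_k(F(x_k)-F(x_3))$ with $F(x)=x(e^{tx}-1)$. This function is $O(g)$-Lipschitz on bounded intervals, and (4) applies.

**Step 1: a maximizer has small total defect.** Let $Z_\tau=M_\tau(\theta_\tau)^m$. We first note that
$$q\le e^{-c\lambda}Z_\tau.\tag{9}$$
In (I), $q\le e^{-\lambda}$, while Jensen's inequality gives $Z_\tau\ge e^{-O(g^2\lambda)}$. In (II), $M_\tau(\theta_\tau)>M_b(\theta_\tau)\ge L/(L+1)>1-1/L$.

For any $p_1,\dots,p_m$, the inequality $z_+\le e^{tz}/t$ and (7) give
$$\Psi\le\frac{CZ}{g\lambda}+q\le CZ\lambda^{-1/2}+q .$$
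When all $p_j=\tau$, the sum $\Sigma$ is centered under $\widetilde{\mathbb P}$, with variance $\asymp\lambda$. By Berry–Esseen it lies in $[\sqrt\lambda,2\sqrt\lambda]$ with probability at least $c$. With (7), this yields
$$\Psi(\tau,\dots,\tau)\ge cZ_\tau\lambda^{-1/2}e^{-2t\sqrt\lambda}.$$

From now on, let $(p_1,\dots,p_m)$ maximize $\Psi$. A maximizer exists by compactness. The last two displays and (9) imply $Z\ge cZ_\tau e^{-2t\sqrt\lambda}$. On the other hand, (5) gives $Z\le Z_\tau e^{-cg^2D}$, where $D=\sum_jd(p_j)$. Hence
$$D=O(\sqrt\lambda/g)=o(\lambda),\qquad q\le e^{-c\lambda}Z.\tag{10}$$
All but $6LD=o(m)$ users are therefore regular. By (8), the sum $\Sigma_I$ has mean $a_I=O(\sqrt\lambda)$ and variance $V_I\asymp\lambda$ under $\widetilde{\mathbb P}$.

**Step 2: a local limit estimate.** Put $\beta_I=(2\pi V_I)^{-1/2}e^{-a_I^2/(2V_I)}\asymp\lambda^{-1/2}$. We claim that
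$$\widetilde{\mathbb P}(\Sigma_I\in B)=\beta_I\,(|B|+o(1)),\tag{11}$$
uniformly over $|I|\le2$ and intervals $B$ in any fixed bounded set. We follow the Fourier proof of the nonlattice local limit theorem [13; 3, Chapter 10].

Let $\chi$ be the characteristic function of $\Sigma_I$ under $\widetilde{\mathbb P}$, and let $\|\cdot\|$ denote distance to $2\pi\mathbb Z$. For a single user with tilted law $\tilde p_j$ and characteristic function $\chi_j$,
$$1-|\chi_j(\omega)|^2\ge2\tilde p_j(3)\sum_{k=1,2}\tilde p_j(k)(1-\cos\omega y_k).$$
Multiplying over the regular users gives
$$|\chi(\omega)|\le\exp\{-c\lambda(\|\omega y_1\|^2+\|\omega y_2\|^2)\}.$$

Fix $\Omega>1$. For $1\le|\omega|\le\Omega$, we have $\|\omega y_1\|+\|\omega y_2\|\ge c_\Omega g$. In (I), this follows from $y_1+y_2=-g(L+2)/L$ and $g\to0$. In (II), it follows from compactness and the irrationality of $y_2/y_1=-r$. Since $y_1\asymp1$,
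$$\int_{1\le|\omega|\le\Omega}|\chi|\le e^{-c_\Omega g^2\lambda}\int_{-\Omega}^{\Omega}e^{-c\lambda\|\omega y_1\|^2}d\omega=o(\lambda^{-1/2}).$$

For $|\omega|\le1$ we have $|\chi(\omega)|\le e^{-c\lambda\omega^2}$, because $c\le y_1\le1$. The central limit theorem gives $\chi(s/\sqrt{V_I})-e^{isa_I/\sqrt{V_I}-s^2/2}\to0$ for each $s$. By Fourier inversion and dominated convergence,
$$\widetilde{\mathbb E}\,\psi(\Sigma_I)=\beta_I\Big(\int\psi+o(1)\Big)$$
for every continuous integrable $\psi$ whose Fourier transform has compact support. The Beurling–Selberg functions now give (11) for each fixed interval. Uniformity in $B$ follows by monotonicity, using a fine grid of endpoints. Uniformity in $I$ holds because the argument applies to any sequence of sets $I$.

Let $\kappa(N)=1/((N+1)(N+2))$. By (7), (11) and $\mathbb Ee^{t\Sigma_I}\asymp Z$, there is $\Gamma_I\asymp Z\lambda^{-5/2}$ such that, with the same uniformity,
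$$\mathbb E\big[\kappa(N_I)\,e^{t\Sigma_I}\,\mathbf 1\{\Sigma_I\in B\}\big]=\Gamma_I(|B|+o(1)).\tag{12}$$
For fixed $K$, the bound $\mathbf 1\{\Sigma_I\ge-K\}\le e^{t(\Sigma_I+K)}$ and (7) also give
$$\mathbb E\big[(N_I+1)^{-a}\,\mathbf 1\{\Sigma_I\ge-K\}\big]=O(Z\lambda^{-a}),\qquad a=2,3.\tag{13}$$

**Step 3: replacing one user.** Suppose that $d=d(p_i)>0$ for some $i$, and let $\Delta=p_i-\tau$. As in Lindeberg's method, we change this one summand. For any quantity $G$, let $\partial G$ be its present value minus its value after $p_i$ is replaced by $\tau$. We show that $\partial\Psi<0$. Every error term will be proportional to $d$, however small $d$ is.

Define
$$h(z)=\sum_k\Delta_k(z+x_k)_+,\qquad h_1(z)=\sum_k\Delta_k\frac{u_k}L(z+x_k)_+ .$$
In both sums we may replace $(z+x_k)_+$ by $(z+x_k)_+-(z+x_3)_+$. This is a monotone function of total variation $|y_k|$. Put $K=\max_k|x_k|$. By (4), $h$ has total variation $O(d)$, and $|h_1(z)|\le Cd\,\mathbf 1\{z\ge-K\}$. Since $\sum\Delta_kx_k=0$, the function $h$ is supported in $[-K,K]$. By (5),
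$$\int h(z)e^{-tz}dz=t^{-2}\sum_k\Delta_ke^{tx_k}\le-cd .$$
For $|s|\le2K$, the function $z\mapsto h(z+s)e^{-tz}$ is continuous, is supported in $[-3K,3K]$, and has total variation $O(d)$. Integration by parts in (12) therefore gives, uniformly in such $s$,
$$\mathbb E[\kappa(N_I)h(\Sigma_I+s)]=\Gamma_I\Big(e^{ts}\!\int h(z)e^{-tz}dz+o(d)\Big)\le-cdZ\lambda^{-5/2}.\tag{14}$$

Now split the expectation in (6) according to $J$. Let $U_j,U_j'$ be copies of $x_k$ with $k\sim up_j$, independent of each other and of all users. The expectation equals $\sum_jG_j+\frac1m\sum_jG_j^0$, where
$$G_j=\frac1L\mathbb E\big[\kappa(N_{\{j\}})(\Sigma_{\{j\}}+U_j+U_j')_+\big],\qquad G_j^0=\mathbb E\big[\mathbf 1\{S=\emptyset\}(\Sigma+U_j)_+\big].$$

*The terms $G_j$ with $j\ne i$.* Take $I=\{i,j\}$ and $Y=\Sigma_I+U_j+U_j'$. Summing over the type and mark of user $i$,
$$\partial G_j=\frac1L\mathbb E\big[\kappa(N_I)h(Y)+(\kappa(N_I+1)-\kappa(N_I))h_1(Y)\big].$$
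Apply (14) to the first summand, conditionally on $U_j+U_j'$. The second has expectation $O(dZ\lambda^{-3})$ by (13). Hence
$$\sum_{j\ne i}\partial G_j\le-cdZ\lambda^{-3/2}.$$

*The term $G_i$.* Change the laws of $U_i$ and $U_i'$ one at a time. Each change produces the function $Lh_1$ in place of the positive part. By (13), $|\partial G_i|=O(dZ\lambda^{-2})$.

*The remaining terms.* In each $G_j^0$, changing the law of $k_i$ produces $h-h_1$ on the event that the other users are unmarked. This contributes $O(dq)$. Changing the law of $U_i$ affects only $G_i^0$, by $O(Ldq)$, and that term has weight $1/m$. The last term of (6) changes by at most $qLd/m$. Since $L/m=1/\lambda$, these contributions total $O(dq)$, which is $O(dZe^{-c\lambda})$ by (10).

Altogether,
$$\partial\Psi\le dZ\big(-c\lambda^{-3/2}+O(\lambda^{-2})\big)<0,$$
contradicting maximality. Every defect is thus zero, and every $p_j$ equals $\tau$. ∎

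### C.2 The explicit range in Theorem 4.2(b)

Assume $\gamma>1$ and $(\gamma+1)^2<L+2$, so that $L>2$. We prove (1) by showing $M_\tau>M_b\ge M_{b'}$ at $\theta_\tau$.

Let $\varphi(y)=e^{ty}-1-ty$. Since the laws have the same mean, the first inequality is equivalent to
$$(L+1)\varphi(y_1)>\varphi(y_2)+L(L+2)\varphi(y_4).$$
The function $\varphi(y)/y^2$ is positive and increasing, and $y_1\ge y_4>y_2$. It is therefore enough to note that
$$(L+1)y_1^2-y_2^2-L(L+2)y_4^2=\frac{L+1}L\big(L+2-(\gamma+1)^2\big)>0 .$$

For the second inequality, we first show that $t\le t_1:=\frac{4\epsilon L}{(\gamma+1)(L-1)}$. The derivative of $M_\tau$ at $t_1/(L-1)$ has the sign of
$$(L-\gamma)(e^{t_1y_1}-1)+(\gamma L-1)(1-e^{t_1y_2})-(L+2)g .$$
Using $\epsilon\ge2g/(\gamma+1)$ and $L-1-2g>\gamma^2$, the first term is at least
$$\frac{8g}{(\gamma+1)^2}\cdot\frac{(L-\gamma)^2}{L-1}\ge\frac{8g(L-1-2g)}{(\gamma+1)^2}\ge2g .$$
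Since $t_1|y_2|\ge\gamma t_1\ge2\epsilon$, the second term is at least $(\gamma L-1)(1-\gamma^{-2})\ge Lg$. The derivative is nonnegative, so $t\le t_1$.

Put $F(s)=e^s+Le^{-s/L}$. The inequality $M_b(\theta_\tau)\ge M_{b'}(\theta_\tau)$ reads $F(-\gamma t)\ge F(t)$. We have
$$F'(s)=2e^{s(L-1)/(2L)}\sinh\frac{s(L+1)}{2L}.$$
Since $\sinh(\gamma z)\ge\gamma\sinh z$ for $z\ge0$, it follows that for $0\le s\le t_1$,
$$-\gamma F'(-\gamma s)\ge\gamma^2e^{-(\gamma+1)s(L-1)/(2L)}F'(s)\ge F'(s).$$
Integrate over $[0,t]$. ∎

### C.3 Proof of Theorem 4.1

Let $\epsilon_-$ and $\epsilon_+\le1/2$ be the endpoints of the range in Theorem 4.2(a). Suppose that $n/L$ is large, so that $\epsilon_-<\epsilon_+$.

The knot $\alpha(\gamma)$ is the probability of the event $\{\Lambda_0>\gamma\Lambda_1\}$ for the counts generated by the dataset $(2,3,\dots,3)$. This event says that a sum of $n$ independent bounded variables, with values in $\{x_1,x_2,x_3\}$, is positive. The sum has mean $-mg/(L-1)+O(1)$ and variance $\asymp n/L$. Berry–Esseen gives $\alpha(e^{\epsilon_-})\ge c$, and Bernstein's inequality gives $\alpha(e^{\epsilon_+})\le e^{-cn/L}$. After decreasing $c$, the range of Theorem 4.1 is empty unless $n/L$ is as large as we assumed.

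For $\alpha$ in that range, the Neyman–Pearson test of level $\alpha$ therefore has a threshold $e^\epsilon$ with $\epsilon\in[\epsilon_-,\epsilon_+]$. For every shuffled mechanism and all neighboring datasets,
$$f_{\rm RR}(\alpha)=1-\delta_{\rm RR}(\epsilon)-e^\epsilon\alpha=1-\delta^\star(\epsilon)-e^\epsilon\alpha\le T\big(\mathcal M(\mathcal D_0),\mathcal M(\mathcal D_1)\big)(\alpha).$$
Ternary randomized response attains equality. ∎

## D Technical details for general $\epsilon_0$

### D.1 Proof of Theorem 4.3

**Part (a).** Use $z_+\le e^{\theta z-1}/\theta$ and $1/(|S|+1)=\int_0^1s^{|S|}ds$. By Lemma A.3,
$$0\le\mathbb E\big[e^{\theta W_j}s^{\mathbf 1\{j\in S\}}\big]\le M(\theta)-(1-s)e^{\theta w_2}/L .$$
Consequently,
$$\overline\Psi\le\frac{e^{\theta w_1-1}}{L\theta}\int_0^1\Big(M(\theta)-\frac{(1-s)e^{\theta w_2}}L\Big)^mds\le\frac{e^{\theta(w_1-w_2)-1}}{n\theta}M(\theta)^n .$$
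Since $w_1-w_2=(\gamma+1)(L-1)$, Lemma 3.1 gives the claim.

In the rest of this appendix, constants depend on $\epsilon_0$ and $\epsilon_1$. The next lemma is a uniform version of the argument of Bahadur and Ranga Rao [1].

**Lemma D.1.** *Let $n^{-1/2}\le\epsilon\le\epsilon_1$. Let $W\in[w_2,w_1]$ have mean $-g$ and satisfy $\mathbb P(W\ge1-\gamma/L)\ge1/(L+2)$. Then the minimizer $\theta$ of $\mathbb Ee^{\theta W}$ satisfies $\theta\asymp\epsilon$. For large $n$, a sum $\Sigma$ of $n$ independent copies of $W$ satisfies*
$$\frac1n\mathbb E\Sigma_+\ge\frac{c\,(\mathbb Ee^{\theta W})^n}{n^{3/2}\epsilon^2}.$$

*Proof.* The hypotheses give $\operatorname{Var}W\asymp1$. They also give $\theta=O(1)$, because $\mathbb Ee^{\theta W}\le1$. The variance stays $\asymp1$ under all tilts in $[0,\theta]$, while the mean moves from $-g$ to $0$. Thus $\theta\asymp\epsilon$.

Under the tilt $\theta$, the sum is centered with variance $\asymp n$. Since $1/(\theta\sqrt n)=O(1)$, Berry–Esseen gives, for all $K\ge2$,
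$$\widetilde{\mathbb P}\Big(\frac1\theta\le\Sigma\le\frac K\theta\Big)\ge c\min\Big\{\frac{K-1}{\theta\sqrt n},1\Big\}-\frac C{\sqrt n}.$$
For a large constant $K$ and large $n$, this is at least $c/(\theta\sqrt n)$. On this event, $\Sigma_+e^{-\theta\Sigma}\ge e^{-K}/\theta$. Undoing the tilt proves the lemma. ∎

**Part (b), lower bound.** Let $\theta$ minimize $M$. The function $M_p(\theta')$ is affine in $p$ and convex in $\theta'$. By the minimax theorem, some mixture $p$ of $\tau,b,b'$ satisfies $\min_{\theta'\ge0}M_p(\theta')=\rho$. Since $M_p(\theta)\le\rho$, its minimizer is $\theta$. Apply Lemmas A.2 and D.1 to the randomizer that realizes $p$. This gives the lower bound, and also $\theta\asymp\epsilon$.

**Part (b), upper bound.** The function $\overline\Psi$ is affine in each $p_j$, so we may assume that each $p_j$ is a vertex. Let $\Sigma=\sum_{j=1}^mW_j$ and $Z=\mathbb Ee^{\theta\Sigma}\le\rho^m$. Since $\rho\ge L/(L+1)$, we have $\rho^m=O(\rho^n)$.

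Put $\psi(z)=(z+L-\gamma)_+e^{-\theta z}$. Then $\sup\psi=O(1/\theta)$ and $\sum_{k\in\mathbb Z}\sup_{[k,k+1]}\psi=O(\theta^{-2})$. Under the tilt $\theta$, we have $|S|\ge cn$ except with probability $e^{-cn}$. Hence
$$\overline\Psi\le CZ\Big(\frac{\widetilde{\mathbb E}\psi(\Sigma)}n+\frac{e^{-cn}}\theta\Big).$$

Suppose that at least half of the $p_j$ lie in $\{\tau,b,b',\zeta'\}$. Then the tilted variance is $\asymp n$, and by Berry–Esseen each unit interval has probability $O(n^{-1/2})$. Thus $\widetilde{\mathbb E}\psi(\Sigma)=O(n^{-1/2}\theta^{-2})$, as required.

Otherwise, at least half lie in $\{e_6,\zeta\}$. For these laws, the scaling in the proof of Lemma A.3 and convexity give, with $s\in\{0,g/\gamma\}$,
$$M_p(\theta)\le sM_b(\theta)+(1-s)e^{-\theta g}\le\rho-c\theta^2 .$$
Here we used $M_b(\theta)-e^{-\theta g}\ge c\theta^2$. Hence $Z\le\rho^me^{-cn\theta^2}\le C\rho^m/(\theta\sqrt n)$, and the bound $\sup\psi=O(1/\theta)$ suffices. ∎

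### D.2 Proof of Proposition 4.4

By Lemma A.2, $\delta_{\rm clone}=\frac1n\mathbb E(\sum_{i=1}^nW_i^{\rm c})_+$, where $W^{\rm c}$ takes the values $w_1,w_2,0$ with probabilities $(1,1,L-1)/(L+1)$.

This law is obtained from that of $w$ under $\tau$ by spreading the atom $w_3$ over all three values, preserving its mean. Conditional Jensen gives $\delta_{\rm RR}\le\delta_{\rm clone}$. Given that all $n$ original variables equal $w_3$, the new sum takes both signs with positive probability. The inequality is therefore strict.

For the second claim, let $p\in\{\tau,b,b'\}$. Then $\mathbb E_pw_+\le w_1/(L+1)$, and hence $\mathbb E_pw_-=\mathbb E_pw_++g\le|w_2|/(L+1)$. Let $\varphi$ be convex on $[w_2,w_1]$, normalized so that $\varphi\ge0=\varphi(0)$. The bound
$$\varphi(w)\le\varphi(w_1)\frac{w_+}{w_1}+\varphi(w_2)\frac{w_-}{|w_2|}$$
gives $\mathbb E_p\varphi\le\mathbb E\varphi(W^{\rm c})$. Since the means agree, this holds for all convex $\varphi$.

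For $\varphi(w)=w^2$ the inequality is strict. Indeed, $\mathbb E_\tau w_+<w_1/(L+1)$, while $b$ and $b'$ have atoms at $w_1/L$ and $w_2/L$. By compactness, the gap is at least $c$ for $\epsilon\in[0,\epsilon_1]$.

Let $\theta\asymp\epsilon$ minimize $\mathbb Ee^{\theta W^{\rm c}}$, with minimum $\rho_{\rm c}\le1$. For a small constant $c'$, the function $e^{\theta w}-c'\theta^2w^2$ is convex on $[w_2,w_1]$. Applying the comparison to it yields
$$\rho\le M(\theta)\le\rho_{\rm c}-c\epsilon^2\le\rho_{\rm c}\,e^{-c\epsilon^2}.$$
Combine Theorem 4.3(b) with Lemma D.1 for $W^{\rm c}$. ∎

## E Technical details of Section 5

*Proof of Proposition 5.1.* (a) Let $\gamma=1$, and give all other users the law $(1-s)\tau+sb$. Under both $\tau$ and $b$, the variable $w/(L-1)$ is centered and lies in $[-1,1]$. Under $\tau$ it is an integer. Let $\Sigma$ be a sum of $m$ independent copies under $\tau$.

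The function $x\mapsto(\Sigma+x)_+$ is affine on $[-1,1]$ unless $\Sigma=0$. The derivative at $s=0$ of the divergence in Lemma A.2 is therefore
$$\mathbb P(\Sigma=0)\,(L-1)\Big(\frac1{L+1}-\frac1{L+2}\Big)>0 .$$

(b) Since $\theta_\tau$ is the unique minimizer of $M_\tau$, the reverse of (1) implies $\rho>M_\tau(\theta_\tau)$. We also have $\delta_{\rm RR}\le M_\tau(\theta_\tau)^n/(n\theta_\tau)$. By Theorem 4.3(b), the ratio tends to infinity.

As $\epsilon\to0$, we have $\theta_\tau\to0$. The variances of $w$ under $\tau$ and $b$ tend to $2(L-1)^2/(L+2)$ and $(L-1)^2/L$. For $L<2$ the latter is larger. Since the means agree, Taylor expansion gives $M_b(\theta_\tau)>M_\tau(\theta_\tau)$ for small $\epsilon$.

As $\epsilon\to\epsilon_0$, we have $w_1\to0$, while $w_2$ and $w_3$ converge to negative limits. Thus $M_\tau(\theta_\tau)\to1/(L+2)$, whereas $M_b(\theta_\tau)\ge L/(L+1)$. ∎
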